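# A Logarithmic Lower Bound for the Semismooth Newton Method on the OSCAR and SLOPE Models, and a Homogenized Newton Method That Beats It

Claude

*Autonomous unpublished manuscript*

## Abstract

The semismooth Newton-based augmented Lagrangian method for the OSCAR and SLOPE models relies on the local superlinear convergence of its inner solver. We prove that this convergence does not survive in high dimension. We consider subproblems with $n$ features, a Gaussian design of small fixed aspect ratio, smooth strictly decreasing weights, and a planted solution with a regular empirical distribution. With high probability, the semismooth Newton method needs $\Theta(\log n)$ steps to reach a root-mean-square error of $n^{-1/4}$. This holds even with exact linear solves and for every choice of generalized Jacobian. The cause is that these Jacobians are orthogonal projectors, whereas at the relevant scales the proximal mapping has slopes strictly between zero and one. We then construct a homogenized proximal mapping whose Newton method reaches the same accuracy on the same instances in $O((\log\log n)^2)$ steps. For the LASSO, the new method is the unit-step semismooth Newton method, so the slowdown is caused by the sorting in the penalty.

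**Keywords:** OSCAR, SLOPE, Semismooth Newton Method, Average-Case Lower Bound, Homogenization

## 1. Introduction

Sorted penalties are used in high-dimensional regression to select features and to group them. Given $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $\lambda_1\ge\dots\ge\lambda_n>0$, the SLOPE model of Bogdan et al. (2015) is

$$\min_{x\in\mathbb R^n}\ \tfrac12\|Ax-b\|^2+\kappa_\lambda(x),\qquad \kappa_\lambda(x):=\sum_{i=1}^n\lambda_i|x|_i^\downarrow .\tag{1}$$

Weights in arithmetic progression give the OSCAR model of Bondell and Reich (2008), and equal weights give the LASSO.

Building on Li et al. (2018), Luo et al. (2018) solve (1) by a dual augmented Lagrangian method. With multiplier $\bar x$ and penalty parameter $\sigma>0$, each outer iteration minimizes

$$\Psi(y)=\tfrac12\|y\|^2+\langle b,y\rangle+\tfrac1{2\sigma}\|P(\bar x-\sigma A^\top y)\|^2,\qquad P:=\operatorname{Prox}_{\sigma\kappa_\lambda}.\tag{2}$$

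They construct a generalized Jacobian $\mathcal M$ of $P$ and prove that it linearizes $P$ exactly near every point. The semismooth Newton method (Qi and Sun, 1993) therefore converges superlinearly on each fixed instance of (2). The neighborhood in their proof, however, depends on the smallest gap between sorted coordinates. This leaves open whether $\mathcal M$ gives fast convergence at accuracies that are relevant when $n$ is large.

We answer this question negatively for a family of random subproblems. When the weights are strictly decreasing, a Newton step reduces the error by at most a constant factor, down to errors polynomially small in $n$ (Theorem 3). We also show that the loss can be avoided. Replacing ranks by smoothed ranks gives a Newton method that reaches error $\varepsilon$ in $O((\log\log(1/\varepsilon))^2)$ steps over the same range (Theorem 4). The two step counts are separated exponentially (Corollary 5).

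The closest earlier results on dimension-free Newton convergence are positive. They are the mesh-independence principles of Allgower et al. (1986) for smooth equations and of Hintermüller and Ulbrich (2004) for pointwise nonsmoothness. Recent work extends the augmented Lagrangian scheme to sorted losses (Xiao et al., 2026) and gives global rates for regularized semismooth Newton methods (Alphonse et al., 2026). We know of no earlier lower bound for the semismooth Newton method on random SLOPE instances, and of no dimension-free superlinear method for them.

Several ingredients are borrowed. The asymptotic separability of $P$ is due to Hu and Lu (2022). That sums of ranks behave smoothly at large scales goes back to Jurečková (1969), and smoothed ranks are used in rank regression (Heller, 2007). Smoothing Newton methods (Chen et al., 1998) and higher-order kernels (Parzen, 1962) are classical. Our lower bound uses the Gaussian conditioning technique of Bolthausen (2014) and Bayati and Montanari (2011). Related arguments give query lower bounds in Simchowitz et al. (2018).

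Section 2 describes the two Jacobians, and Section 3 states the algorithms and the main results. Sections 4 and 5 prove the lower and upper bounds. Section 6 discusses their scope, and Appendix A proves the lemmas.

## 2. The generalized Jacobian and the homogenized Jacobian of the proximal mapping

Throughout, $\lambda_i=\Lambda(1-i/n)$ for a fixed positive nondecreasing function $\Lambda\in C^\infty[0,1]$. An affine $\Lambda$ gives OSCAR. Put $\gamma_-=\sigma\min\Lambda'/n$ and $\gamma_+=\sigma\max\Lambda'/n$.

We recall the construction of Luo et al. (2018). Let $Bx=(x_1-x_2,\dots,x_{n-1}-x_n,x_n)$, and let $\pi$ be a signed permutation with $\pi w=|w|^\downarrow$. Then $\pi P(w)$ is the projection of $v=\pi w-\sigma\lambda$ onto $\{x:Bx\ge0\}$, so that $\pi P(w)-v=B^\top z$ with $z\ge0$. The elements of $\mathcal M(w)$ are the orthogonal projectors onto the subspaces

$$\{u:(B\pi u)_\Gamma=0\},\qquad \operatorname{supp}z\subseteq\Gamma\subseteq\{a:(B\pi P(w))_a=0\}.$$

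For $M\in\mathcal M(w)$, we call $\Pi(u)=P(w)+M(u-w)$ a *piece active at $w$*. Its rank is that of $M$. A *cluster* is a maximal set of coordinates on which $|P(w)|$ takes one nonzero value, and a *singleton* is a cluster of size one.

**Lemma 1** *Let $\Pi$ be a piece active at $w$, with linear part $M$.*

*(a) $\Pi$ takes its values in $\operatorname{range}M$.*

*(b) If $w_i,w_k>0$ and $|w_i-w_k|<\gamma_-$, then $u_i=u_k$ for all $u\in\operatorname{range}M$.*

*(c) $M$ fixes the coordinate vector of every singleton. If $i,k$ are singletons with $w_i,w_k>0$, then $|\Pi(u)_i-\Pi(u)_k-(u_i-u_k)|\le|w_i-w_k|$ for all $u$.*

*(d) On a cluster of size $N$, the values $|w_i|$ span an interval of length at most $\gamma_+(N-1)$.*

**Lemma 2** *Suppose $\min\Lambda'>0$. Let $w$ be Gaussian with $\|\mathbb Ew\|\le n$ and covariance at least $I/n$. Let $Z$ count the pieces active at some point within distance $2n^{-10}$ of $w$. Then $\mathbb E[Z\,1\{\|w\|\le n\}]\le2$ for large $n$.*

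We next define the homogenized mapping. Fix a $C^3$ function $K$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$, with $\int t^kK'(t)\,dt=0$ for $k=1,\dots,7$. Extend $\Lambda$ smoothly to $\mathbb R$, with bounded derivatives and $\Lambda\ge\Lambda(0)/2$. A constant $\Lambda$ is kept constant. For $h>0$, set

$$F_w(t)=\frac1n\sum_kK\Big(\frac{t-|w_k|}h\Big),\qquad P_h(w)_i=\varsigma_i\big(|w_i|-\sigma\Lambda(F_w(|w_i|))\big)_+,\tag{3}$$

where $\varsigma_i=\operatorname{sign}w_i$. With $\chi_i=1\{P_h(w)_i\ne0\}$, the *homogenized Jacobian* is

$$(J_h(w)u)_i=\chi_i\Big[u_i-\frac{\sigma\Lambda'(F_w(|w_i|))}{nh}\sum_kK'\Big(\frac{|w_i|-|w_k|}h\Big)(u_i-\varsigma_i\varsigma_ku_k)\Big].\tag{4}$$

If $K$ is piecewise polynomial, running sums evaluate (3) and (4) in $O(n)$ operations after one sort.

## 3. Two Newton methods for the subproblem

### 3.1 The algorithmic framework

Write $w=\bar x-\sigma A^\top y$, so that $\nabla\Psi(y)=y+b-AP(w)$. The first method is the inner solver of Luo et al. (2018). One of its two linear solvers is used throughout a run.

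---

**Algorithm 1:** The semismooth Newton method

Fix $\mu\in(0,\frac12)$, $\beta,\bar\eta\in(0,1)$, $\bar\tau\in(0,1]$ and $y^0$. Repeat for $j=0,1,\dots$:

**Step 1.** Pick $M_j\in\mathcal M(w^j)$. Solve $(I+\sigma AM_jA^\top)p^j=-\nabla\Psi(y^j)$ exactly, or run the conjugate gradient (CG) method from zero until the residual is at most $\min\{\bar\eta,\|\nabla\Psi(y^j)\|^{1+\bar\tau}\}$.

**Step 2.** Take the largest $\alpha_j\in\{1,\beta,\beta^2,\dots\}$ with $\Psi(y^j+\alpha_jp^j)\le\Psi(y^j)+\mu\alpha_j\langle\nabla\Psi(y^j),p^j\rangle$.

**Step 3.** Put $y^{j+1}=y^j+\alpha_jp^j$.

---

**Algorithm 2:** The homogenized Newton method

Fix a starting point $y$ and a small $\varepsilon>0$. Repeat the following stage:

**Step 1.** Put $h=\varepsilon^{1/6}$ and $k=\lceil\log_2\log_2\varepsilon^{-2}\rceil$.

**Step 2.** Perform $2k+1$ updates $y\leftarrow y-(I+\sigma AJ_h(w)A^\top)^{-1}\big(y+b-AP_h(w)\big)$.

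**Step 3.** Replace $\varepsilon$ by $\varepsilon^{21/20}$.

---

### 3.2 Convergence theory

Let $y^*$ minimize $\Psi$, and put $w^*=\bar x-\sigma A^\top y^*$ and $x^*=P(w^*)$. In terms of the error $e=y-y^*$,

$$w(e)=w^*-\sigma A^\top e,\qquad \nabla\Psi(y^*+e)=e-A\big(P(w(e))-x^*\big).\tag{5}$$

The errors of both algorithms thus depend only on $A$, $w^*$ and $e^0$. Conversely, any $(A,w^*,y^*)$ arises from the data $\bar x=w^*+\sigma A^\top y^*$ and $b=Ax^*-y^*$. We plant $w^*$ and draw $A$ at random.

**Assumption A**

1. $A$ has independent $N(0,1/n)$ entries, and $m=\lfloor\delta n\rfloor$.
2. $F\in C^\infty[0,\infty)$ is a fixed distribution function with $F(0)=0$ and $F(t_+)=1$ for some $t_+<\infty$. The vector $w^*$ is deterministic, with $\|w^*\|_\infty\le t_+$. The empirical distribution function $F_n$ of the $|w_i^*|$ satisfies $\sup|F_n-F|\le\omega:=n^{-1/2}\log n$.
3. $\sigma\max\Lambda'\cdot\max F'<1$ and $F(\sigma\Lambda(1))<1$.

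An independent sample from $F$ satisfies condition 2 with high probability. Condition 3 rules out clusters of size proportional to $n$ and makes a positive fraction of $x^*$ nonzero.

For vectors of either length we write $\|u\|_n=\|u\|/\sqrt n$, with corresponding distance $\operatorname{dist}_n$. Constants may depend on $\sigma,\Lambda,F,K$ and the parameters of the algorithms, but not on $n$ or $\delta$. "With high probability" refers to $n\to\infty$ with $\delta>0$ fixed.

**Theorem 3 (Linear convergence at best)** *Suppose that Assumption A holds and $\min\Lambda'>0$. Let $\mathcal A\subset(0,1]$ be finite. There are $\delta_0,\varepsilon_*,c>0$ such that, for every $\delta\le\delta_0$ and every deterministic $e^0$, the following holds with high probability. In Algorithm 1, let the matrices $M_j\in\mathcal M(w^j)$ and the step sizes $\alpha_j\in\mathcal A$ be chosen arbitrarily. Then*

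$$\|e^{j+1}\|_n\ge c\sqrt\delta\,\|e^j\|_n$$

*for every $j\le\frac12\log_2n$ such that $\|e^0\|_n,\dots,\|e^j\|_n\in[n^{-1/3},\varepsilon_*]$.*

**Theorem 4 (Dimension-free superlinear convergence)** *Suppose that Assumption A holds. There are $\delta_0,\varepsilon_*>0$ such that, for every $\delta\le\delta_0$, the following holds with high probability. Every stage of Algorithm 2 that starts with $\|w-w^*\|_n\le\varepsilon$ and $n^{-1/3}\le\varepsilon\le\varepsilon_*$ is well defined, and it ends with $\|w-w^*\|_n\le\varepsilon^{21/20}$.*

From now on we take $\delta\le1/9$. With high probability, all $m$ singular values of $A$ then lie in $[\frac12,2]$, and we work on this event. The function $\Psi$ is $1$-strongly convex, and its gradient is Lipschitz with constant $\Omega:=1+4\sigma$. Changing the signs of columns of $A$, we also assume $w^*\ge0$.

**Corollary 5 (Separation)** *Suppose that Assumption A holds and $\min\Lambda'>0$. Let $\delta$ and $\|e^0\|_n$ be sufficiently small positive constants, with $e^0$ deterministic. With high probability, Algorithm 1 needs $\Theta(\log n)$ Newton steps to reach $\|y-y^*\|_n\le n^{-1/4}$, where the lower constant depends on $\delta$. Algorithm 2, started at the same point with $\varepsilon=2\sigma\|e^0\|_n$, needs $O((\log\log n)^2)$ steps.*

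**Proof.** Until the target is reached, $\|p^j\|\ge\|\nabla\Psi(y^j)\|/(2\Omega)\ge2$ and the residual is at most one. Hence $\langle\nabla\Psi(y^j),p^j\rangle\le-\|p^j\|^2/2$, and the line search accepts every $\alpha\le1/(2\Omega)$. The step sizes therefore lie in a fixed finite set, and $\Psi-\min\Psi$ contracts by a fixed factor at each step. This gives the upper bound for Algorithm 1.

Monotonicity of $\Psi$ gives $\|e^j\|_n\le\sqrt\Omega\|e^0\|_n\le\varepsilon_*$, so Theorem 3 gives the lower bound. By Theorem 4, Algorithm 2 needs $O(\log\log n)$ stages of $O(\log\log n)$ steps each. ∎

**Remark 6 (The LASSO)** If $\Lambda$ is constant, then $P_h=P$ and $J_h(w)\in\mathcal M(w)$. Algorithm 2 is then Algorithm 1 with exact solves and unit steps. This one method takes $O((\log\log n)^2)$ steps for the LASSO, but obeys Theorem 3 as soon as $\min\Lambda'>0$.

## 4. Proof of the lower bound

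Whether two nearby coordinates are tied depends on their positions at scale $1/n$. We show that each iterate carries fresh Gaussian noise, which makes these ties random. Random ties push the Newton model out of the subspace on which $A$ has been used, and this produces fresh noise in the next iterate.

### 4.1 Random ties

Let $\psi_0=1$ and $\psi_\pm(t)=\min\{1,(\pm4t-1)_+\}$. Write $\bar\psi$ for the mean of $\psi$ under $N(0,1)$, so that $\bar\psi_\pm>0.3$. Define

$$\Delta_{s,h}(w,u)=\sup_{f,\psi}\Big|\frac1n\sum_if(w_i)\,\psi\Big(\frac{u_i-w_i}s\Big)-\bar\psi\int f\,dF\Big|.$$

Here $\psi\in\{\psi_0,\psi_+,\psi_-\}$, and $f:\mathbb R\to[-1,1]$ is $(1/h)$-Lipschitz and vanishes outside $[-t_+,t_+]$. A small $\Delta$ means that near most locations, many coordinates of $w$ move up and many move down on passing to $u$.

**Lemma 7** *Given $\xi,c_*>0$, there are $\delta_0,\varepsilon_*>0$ such that, for $\delta\le\delta_0$ and with high probability,*

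$$\Delta_{s,h}\big(w(e),w(e+p)\big)\le\xi$$

*whenever $\frac12n^{-1/3}\le\|e\|_n\le2\varepsilon_*$, $s=\sigma\|p\|_n>0$ and $h\ge c_*\sqrt\delta\|e\|_n$.*

**Lemma 8** *Suppose $\min\Lambda'>0$. There are $\xi,c_1,\varepsilon_1\in(0,1)$ with the following property for large $n$. Fix $\bar w,\bar u,\bar v\in\mathbb R^n$ and $n^{-2/5}\le\tau\le s\le\varepsilon_1$. Let $w=\bar w+\tau\zeta$ with $\zeta\sim N(0,I)$. With probability at least $1-e^{-c_1n}$, either $\Delta_{s,\xi\tau/10}(w,\bar u)\ge2\xi$, or*

$$c_1n\le\operatorname{rank}\Pi\le(1-c_1)n\quad\text{and}\quad\|\Pi(\bar u)-\bar v\|_n\ge c_1s$$

*for every piece $\Pi$ active at a point $\tilde w$ with $\|\tilde w-w\|\le n^{-2}$ and $\|\tilde w-w^*\|_n\le\varepsilon_1$.*

### 4.2 Simulation by matrix-vector products

An exact Newton step may read a constant fraction of the entries of $A$. To retain some randomness, we simulate it. The Newton equation for a piece $\Pi_j$ is

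$$e^j+p=A\big(\Pi_j(w(e^j+p))-x^*\big).\tag{6}$$

Note that its solution $e^j+p$ depends on $\Pi_j$ but not on $e^j$.

A *simulation* starts at $e^0$ and follows a string of advice. At step $j$ it lists, in a fixed order, the pieces active within distance $n^{-10}$ of $w(e^j)$. The next symbol of advice gives the position of $\Pi_j$ in this list and a step size $\alpha_j\in\mathcal A$. The simulation runs CG on (6) to a fixed tolerance, with at most $\log^2n$ iterations, and puts $e^{j+1}=e^j+\alpha_jp^j$. It stops if the advice names no piece, or if $\epsilon_j:=\|e^j\|_n$ leaves $[\frac12n^{-1/3},2\varepsilon_*]$.

We use tolerance $\bar\eta$ to simulate the CG variant of Algorithm 1, and tolerance $n^{-12}$ for the exact variant. When $\|A\|\le2$, both are reached in $O(\log n)$ iterations. With suitable advice, the simulation reproduces a given CG run exactly. It also follows a given exact run to within $jn^{-12}$ after $j$ steps: by induction the true piece is on the list, and the observation after (6) shows that errors are not amplified. It therefore suffices to treat simulations, simultaneously for all advice.

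Fix an advice string. The simulation accesses $A$ only through products $A^\top u$ and $Av$, whose arguments we call left and right vectors. We make it compute $Aw^*$ and $Ax^*$ at the start. After forming $e^j$, it also computes $A^\top e^j$, and then $A(A^\top u)$ for all left vectors $u$ used so far. Call this moment *time $j$*, and let $L_j$ and $R_j$ be the spans of the left and right vectors. Their dimensions are $O(\log^3n)$, and

$$e^j\in L_j,\qquad \{w^*,x^*\}\cup A^\top L_j\subset R_j.$$

Gaussian conditioning gives the following two facts, where $\operatorname{pr}$ denotes orthogonal projection.

**(G1)** Given the products known at time $j$, the block $\operatorname{pr}_{L_j^\perp}A\operatorname{pr}_{R_j^\perp}$ has its original Gaussian law.

**(G2)** If a later left vector $u$ is a unit vector orthogonal to the previous ones, then $A^\top u$ equals $n^{-1/2}g$ plus a combination of previous right vectors. On an enlarged probability space, the successive vectors $g$ are independent $N(0,I_n)$ and independent of time $j$.

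Both follow by induction on the products, because each product reveals one row or column of the remaining Gaussian block.

### 4.3 The induction

Take $\xi,c_1,\varepsilon_1$ from Lemma 8, and put $c_2=c_1\sigma/(8\Omega)$ and $c_3=c_2\min\mathcal A/(12\Omega^2)$. The Newton matrices have spectrum in $[1,\Omega]$, so

$$\epsilon_j/(2\Omega)\le\|p^j\|_n\le2\Omega\epsilon_j,\qquad\epsilon_{j+1}\le3\Omega\epsilon_j.$$

We prove two statements alternately, for as long as the simulation runs.

**(N$_j$)** $\operatorname{dist}_n(e^j,L_{j-1})\ge c_3\sqrt\delta\,\epsilon_j$.

**(H$_j$)** Every piece $\Pi$ listed at step $j$ has rank in $[c_1n,(1-c_1)n]$. Moreover, $\operatorname{dist}_n(\Pi(w(e^j+p)),R_j)\ge c_2\epsilon_j$ for all $p\in L_j$ with $\epsilon_j/(4\Omega)\le\|p\|_n\le2\Omega\epsilon_j$.

Let $W_j=R_j+M_jR_j+\operatorname{span}\{\Pi_j(0)\}$. This space is known at time $j$, and it is invariant under $M_j$ by Lemma 1(a). To start, let $L_{-1}=\{0\}$ and $R_{-1}=\operatorname{span}\{w^*,x^*\}$. Let $M_{-1}$ be a coordinate projector of rank $\lfloor n/2\rfloor$, and let $W_{-1}=R_{-1}+M_{-1}R_{-1}$. We may assume $c_1<1/3$. Statement (N$_0$) is trivial.

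An event is called *negligible* if its probability is at most $e^{-c(\delta)n}$ for some $c(\delta)>0$. The event of Lemma 7 and the singular value bounds on $A$ are used only in deterministic implications. We never condition on them.

**Part 1: (H$_j$) implies (N$_{j+1}$).** Put $p'=\operatorname{pr}_{L_j}p^j$ and $\nu=\|p^j-p'\|_n$. We claim that

$$\nu\ge c_2\sqrt\delta\,\epsilon_j/(4\Omega).\tag{7}$$

This is clear if $\nu\ge\epsilon_j/(4\Omega)$. Otherwise (H$_j$) applies to $p'$. The vector $v=\Pi_j(w(e^j+p'))-x^*$ then lies in $W_j$ and has $\operatorname{dist}_n(v,R_j)\ge c_2\epsilon_j$. By (6),

$$\|e^j+p'-Av\|_n\le\Omega\nu+n^{-1/2}.$$

Project onto $Y=(L_j+AR_j)^\perp$, which has dimension $m-o(n)$. This removes $e^j+p'$ and $A\operatorname{pr}_{R_j}v$. By (G1), the restriction of $\operatorname{pr}_YA$ to $W_j\cap R_j^\perp$ is a Gaussian matrix with $o(n)$ columns. Outside a negligible event, its least singular value is at least $\sqrt\delta/2$. Hence $\Omega\nu+n^{-1/2}\ge c_2\sqrt\delta\epsilon_j/2$, which proves (7). Consequently

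$$\epsilon_{j+1}\ge\operatorname{dist}_n(e^{j+1},L_j)=\alpha_j\nu\ge3\Omega c_3\sqrt\delta\,\epsilon_j\ge c_3\sqrt\delta\,\epsilon_{j+1}.\tag{8}$$

**Part 2: (N$_{j+1}$) and the rank bounds on $M_j$ imply (H$_{j+1}$).** Write $M=M_j$, $W=W_j$ and $\epsilon=\epsilon_{j+1}$. Let the columns of $G$ be the Gaussian vectors that (G2) supplies between times $j$ and $j+1$, padded to a fixed number $O(\log^2n)$. The new right vectors lie in $W$ or have the form $MA^\top u$ or $A^\top u$. By induction on the products,

$$R_{j+1}\subset\{q+MGa+(I-M)Ga':q\in W,\ a,a'\text{ arbitrary}\}.\tag{9}$$

Let $E$ be either $\operatorname{range}M\cap W^\perp$ or $\ker M\cap W^\perp$, so that $\dim E\ge c_1n/2$. For $\delta<c_1/25$, the standard Gaussian singular value bounds give, outside a negligible event,

$$\tfrac12\sqrt{c_1}\|a\|\le\|\operatorname{pr}_EGa\|_n\le2\|a\|,\qquad\|\operatorname{pr}_EA^\top e\|_n\ge\tfrac12\sqrt{c_1}\operatorname{dist}_n(e,L_j)\tag{10}$$

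for all $a$ and $e$. The second bound uses (G1) and $R_j\cup A^\top L_j\subset W$.

Take $p$ as in (H$_{j+1}$) and consider the triple

$$w=w(e^{j+1}),\qquad u=w(e^{j+1}+p),\qquad v\in R_{j+1}\ \text{ with }\ \|v-x^*\|_n\le C\epsilon.$$

Every listed piece has $\|\Pi(u)-x^*\|_n=O(\epsilon)$, so for large $C$ no other $v$ can violate (H$_{j+1}$). All three vectors have representations (9). By (10), their coefficients $a,a'$ have norm $O(\epsilon)$. By (10) and (N$_{j+1}$), both coefficients of $w$ have norm at least $2c_4\sqrt\delta\epsilon$, where $c_4=\sigma\sqrt{c_1}c_3/8$.

Put $s=\sigma\|p\|_n$ and $\tau=tc_4\sqrt\delta\epsilon$, where $t$ is a small constant. Round the three representations and the numbers $\epsilon,s,\tau$ to a grid of mesh $n^{-13}$, using an orthonormal basis of $W$ and rounding $\tau$ upward. There are at most $\exp(\log^5n)$ possible grid points, and this set is known at time $j$.

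Fix a grid point. Then $(w,u,v)$ is jointly Gaussian, and $w$ has covariance $\Sigma=\|a\|^2M+\|a'\|^2(I-M)\succeq(\tau/t)^2I$. With an independent $\zeta'\sim N(0,I)$, define

$$\zeta=\tau\Sigma^{-1}(w-\mathbb Ew)+(I-\tau^2\Sigma^{-1})^{1/2}\zeta'.$$

This vector is standard Gaussian, and $\operatorname{Cov}(w,\zeta)=\tau I$. The matrices $\operatorname{Cov}(u,\zeta)$ and $\operatorname{Cov}(v,\zeta)$ have norm at most $Ct\epsilon$. Subtracting from $w,u,v$ their regressions on $\zeta$ leaves $\bar w,\bar u,\bar v$, which are jointly independent of $\zeta$. We have $w=\bar w+\tau\zeta$, and outside a negligible event,

$$\|u-\bar u\|_n+\|v-\bar v\|_n\le Ct\epsilon.$$

Apply Lemma 8 conditionally on $\bar w,\bar u,\bar v$, and take a union bound over the grid.

At the grid point obtained from the actual triple, Lemma 7 with $c_*=\xi tc_4/10$ gives

$$\Delta_{s,\xi\tau/10}(w,\bar u)\le\xi+Ct\epsilon/s+o(1)<2\xi$$

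for small $t$, since $s\ge\sigma\epsilon/(4\Omega)$. Thus the second alternative of Lemma 8 holds. It gives the rank bounds. As pieces are nonexpansive, it also gives

$$\|\Pi(u)-v\|_n\ge c_1s-Ct\epsilon-o(\epsilon)\ge c_2\epsilon$$

for the actual triple and small $t$. This proves (H$_{j+1}$). The constant $t$ does not depend on $\delta$, so $\delta_0$ and $\varepsilon_*$ can be chosen last.

**Part 3: all advice at once.** Apply Lemma 2 at each grid point of Part 2. On the events used there, the next list has expected length at most $2\exp(\log^5n)$.

Suppose that $N_j$ advice strings are allowed before step $j$, with $N_0=1$. Allow positions up to $2nN_j\exp(\log^5n)$ at step $j$. By Markov's inequality, this covers all $N_j$ lists except with probability $1/n$. Then $\log N_{j+1}\le2\log N_j+2\log^5n$, so

$$\log N_j=O(\sqrt n\log^5n)=o(n)\qquad\text{for }j\le\tfrac12\log_2n+1.$$

The negligible events can therefore be excluded for all allowed strings and all steps. Inequality (8) now proves Theorem 3. ∎

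## 5. Proof of the upper bound

Put $\varphi=\sigma\Lambda\circ F$ and $s_i=w_i^*-\varphi(w_i^*)$. By Assumption A, $0\le\varphi'\le1-c$ for some $c>0$. Define

$$D=\operatorname{Diag}\big(1\{s_i>0\}(1-\varphi'(w_i^*))\big),\qquad T=\sigma A^\top(I+\sigma ADA^\top)^{-1}A.$$

Let $\mathcal S$ be the space of vectors $(1\{s_i>0\}f(w_i^*))_i$, where $f$ is constant on the cells of a fixed grid of mesh $n^{-1/2}$. Both $D$ and $\mathcal S$ are deterministic, and $\dim\mathcal S=O(\sqrt n)$. For an index set $X$, let $\mathbb R^X$ be the vectors supported on $X$, and let $u_X$ be the restriction of $u$.

**Lemma 9** *There is a deterministic diagonal matrix $\bar T$ with $0\preceq\bar T\preceq\sigma\delta I$ such that, with high probability,*

$$|\langle u,(T-\bar T)v\rangle|\le C\sqrt{\nu\log(1/\nu)}\,\|u\|\|v\|$$

*for all $\nu\in[n^{-1/2},\frac14]$, all $|X|\le\nu n$ and all $u,v\in\mathcal S+\mathbb R^X$.*

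**Lemma 10** *Let $n^{-1/3}\le\varepsilon\le\varepsilon_*$, $h=\varepsilon^{1/6}$, $d=w-w^*$ and $\|d\|_n\le\varepsilon$. Put $J=J_h(w)$ and $r=P_h(w)-x^*-Jd$. Let*

$$X\supseteq X(d):=\{i:|d_i|>\sqrt\varepsilon\ \text{ or }\ |s_i|\le3\sqrt\varepsilon\}.$$

*(a) There is a vector $\eta$ with $\|\eta\|_n\le C\varepsilon^{13/12}$ such that*

$$|r_i|\le C\min\{d_i^2,1\}+|s_i|\,1\{|s_i|\le2|d_i|\}+\eta_i.$$

*In particular, $\|r_X\|_n\le C\|d_X\|_n+C\varepsilon^{13/12}$ and $\|r_{X^c}\|_n\le C\varepsilon^{13/12}$.*

*(b) For every $u$, we can write $(J-D)u=u'+u''$ with $u'\in\mathcal S+\mathbb R^X$, $\|u'\|_n\le C\|u\|_n$ and $\|u''\|_n\le C\sqrt\varepsilon\|u\|_n$. Also $|((J-D)u)_i|\le C(|u_i|+\|u\|_n/h)$.*

**Proof of Theorem 4.** We first treat one update and then a whole stage.

*One update.* Since $t-\varphi(t)$ has slope bounded below, $|X(d)|\le C\sqrt\varepsilon\,n$. Let $X\supseteq X(d)$ have this order of size. For small $\varepsilon$, the factor in Lemma 9 is at most $\varepsilon^{1/5}$. As $0\preceq T\preceq4\sigma I$, we get

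$$\|Tu\|^2\le4\sigma\langle u,Tu\rangle\le4\sigma(\sigma\delta+\varepsilon^{1/5})\|u\|^2\qquad(u\in\mathcal S+\mathbb R^X).\tag{11}$$

By Lemma 10(b), $\|T(J-D)\|\le\frac12$ when $\delta_0$ and $\varepsilon_*$ are small.

If $(I+\sigma AJA^\top)e=0$, then $u=A^\top e$ satisfies $u=-T(J-D)u$. Hence $u=0$ and $e=0$, so the update is well defined. The new errors satisfy $e^+=A(r+Jd^+)$ and $d^+=-\sigma A^\top e^+$, that is,

$$d^+=-T\tilde r,\qquad\tilde r:=r+(J-D)d^+.\tag{12}$$

It follows from (11) and Lemma 10(a) that

$$\|d^+\|_n\le2\|Tr\|_n\le\tfrac12\|d_X\|_n+C\varepsilon^{13/12}\le\varepsilon.\tag{13}$$

*Reduction to scalar recursions.* By (13), all errors $d^0,\dots,d^{2k+1}$ of the stage have $\|d^j\|_n\le\varepsilon$. Take $X=\bigcup_{j\le2k}X(d^j)$. Its size is at most $C\sqrt\varepsilon n+(2k+1)\varepsilon n=O(\sqrt\varepsilon n)$.

By Lemma 10, $\tilde r$ lies within $C\varepsilon^{13/12}$ of a vector in $\mathcal S+\mathbb R^X$ of norm $O(\varepsilon)$. Lemma 9 gives $\|((T-\bar T)\tilde r)_X\|_n\le C\varepsilon^{13/12}$.

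Now read (12) at a coordinate $i\in X$, and use $\bar T_{ii}\le\sigma\delta$ and the pointwise bounds of Lemma 10. The term $C\delta|d_i^+|$ can be absorbed on the left. The term $\|d^+\|_n/h\le\varepsilon^{5/6}$ contributes $O(\varepsilon^{5/6+1/4})=O(\varepsilon^{13/12})$ in norm on $X$. For small $\delta_0$, the numbers $a_j=|d_i^j|$ therefore satisfy

$$a_{j+1}\le\tfrac18\min\{a_j^2,1\}+\tfrac18|s_i|\,1\{|s_i|\le2a_j\}+\eta_i,\qquad\|\eta_X\|_n\le C\sqrt k\,\varepsilon^{13/12}.\tag{14}$$

Here $\eta_i$ is the largest error term at coordinate $i$ during the stage.

*The scalar recursion.* Put $q_l=2^{-2^l}$. If $a_{j+1}\le\frac18\min\{a_j^2,1\}+\theta$ for all $j\ge j_0$, then

$$a_{j_0+l}\le2\theta+q_l\qquad(l\ge1).\tag{15}$$

This follows by induction from $\min\{(2\theta+q)^2,1\}\le3\theta+2q^2$.

Taking $\theta=|s_i|/8+\eta_i$ gives $a_j\le|s_i|/4+2\eta_i+q_k$ for $j\ge k$. If $|s_i|\le4(2\eta_i+q_k)$, then $a_{2k}\le4\eta_i+2q_k$. Otherwise $2a_j<|s_i|$ for all $j\ge k$, so the indicator in (14) vanishes. Then (15) with $j_0=k$ gives the same bound.

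Since $q_k\le\varepsilon^2$, we conclude that $\|d_X^{2k}\|_n\le C\sqrt k\,\varepsilon^{13/12}$. One more use of (13) gives

$$\|d^{2k+1}\|_n\le C\sqrt k\,\varepsilon^{13/12}\le\varepsilon^{21/20}$$

for small $\varepsilon_*$. ∎

## 6. Discussions

The generalized Jacobian of Luo et al. (2018) is exact on a small neighborhood of each point. At larger scales it records accidental ties, and these limit the Newton method to a linear rate. For fixed $\delta$, its step count on our instances is within a constant factor of the standard bound for gradient descent. Smoothing the ranks removes the ties at a bias much smaller than the current error, which restores fast convergence.

The results have several limits. They concern one subproblem, started near a solution that is planted independently of $A$. They require a small aspect ratio and no macroscopic clusters. The rank of the generalized Jacobian is then proportional to $n$, so the low-rank regime of late outer iterations is not covered. Theorem 4 stops at accuracy $n^{-1/3}$, after which Algorithm 1 can take over. We count Newton steps rather than arithmetic operations, and we report no numerical experiments. Whether the separation persists when the rank is below $m$, and how it grows with $\sigma$, remain open.

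## Appendix A.

**Proof of Lemma 1.** Part (a) holds because $P(w)\in\operatorname{range}M$. For the rest, use sorted coordinates and write $x=\pi P(w)$. Then $x_a-v_a=z_a-z_{a-1}$, with $z_0=0$.

If $z_a=0$, then $v_a\ge x_a\ge x_{a+1}\ge v_{a+1}$. In (b), every pair of adjacent ranks between those of $i$ and $k$ has $v_a<v_{a+1}$. Hence $z_a>0$ and $a\in\Gamma$ for each such pair.

If rank $a$ is a singleton, then $a-1,a\notin\Gamma$. So $M$ fixes that coordinate vector, and $x_a=v_a$. For singletons $a<a'$,

$$0\le x_a-x_{a'}=|w|_a^\downarrow-|w|_{a'}^\downarrow-\sigma(\lambda_a-\lambda_{a'})\le|w|_a^\downarrow-|w|_{a'}^\downarrow,$$

which gives (c).

A cluster with ranks $a,\dots,a'$ has $z_{a-1}=z_{a'}=0$. Hence $v_a\le x_a=x_{a'}\le v_{a'}$, which gives (d). ∎

**Proof of Lemma 2.** A pair $(\pi,\Gamma)$ determines the cone $\mathcal C=\{x:B\pi x\ge0,\ (B\pi x)_\Gamma=0\}$ and the polytope $\Phi=\sigma\partial\kappa_\lambda(x^\circ)$, where $x^\circ\in\operatorname{ri}\mathcal C$. The associated piece agrees with $P$ on $\mathcal C+\Phi$. If the pair is admissible at $w$, then $w\in\mathcal C+\Phi$, because $\operatorname{supp}z\subseteq\Gamma$. Different cones have disjoint relative interiors, so these regions have disjoint interiors.

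The polytope $\Phi$ is a product of permutahedra, one for each nonzero block, and a signed permutahedron for the zero block (Schneider and Tardivel, 2022). Its affine hull is parallel to $\mathcal C^\perp$. At the barycenter of a block of size $N$, the constraint on $k$ coordinates has slack at least $\gamma_-k(N-k)/2$. The signed permutahedron contains a cube of half-width $\sigma\Lambda(0)$. The cone contains a relative ball of radius $\frac12$ around the point whose block magnitudes are $1,2,\dots$. So each region contains a ball of radius $c/n$, centered at a point of norm $O(n^{3/2})$.

A contraction toward that center with ratio $1-O(n^{-9})$ maps the $2n^{-10}$-neighborhood of the region into the region. Its Jacobian is $1-o(1)$. It moves points of norm at most $n$ by $O(n^{-7})$, so it changes their Gaussian density by a factor $1+o(1)$. The probability of the neighborhood, intersected with $\{\|w\|\le n\}$, is therefore at most twice that of the region. Sum over the regions. ∎

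**Proof of Lemma 7.** By a dyadic decomposition, it suffices to treat $\varrho\le\|e\|_n\le2\varrho$ and $h=c_*\sqrt\delta\varrho$. The argument of $\psi$ is $-(A^\top p)_i/\|p\|_n$, so only the direction of $p$ matters.

Fix $e,p,f,\psi$. The summands are independent and bounded by one. Replacing $F_n$ by $F$ changes their mean by $O(\omega/h)=o(1)$. The density $F'$, extended by zero, has bounded variation, so a shift by $a$ changes $\int f\,dF$ by $O(|a|)$. The mean is thus $\bar\psi\int f\,dF+O(\varepsilon_*)+o(1)$. By Hoeffding's inequality, a deviation of $\xi/2$ from $\bar\psi\int f\,dF$ has probability at most $2e^{-c\xi^2n}$ when $\varepsilon_*$ is small.

When $\|A\|\le2$, the average is $(2\sigma/h)$-Lipschitz in $e$ and $8$-Lipschitz in $p/\|p\|_n$, with respect to $\|\cdot\|_n$. Nets for $e$, the direction of $p$, and $f$ that together lose at most $\xi/2$ have total size

$$\big(C(\xi,c_*)/\sqrt\delta\big)^m\exp(o(n)).$$

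Since $\delta\log(1/\delta)\to0$, the union bound succeeds for small $\delta_0$. ∎

**Proof of Lemma 8.** Let $\theta$ be a small absolute constant. The density $F'$ is positive somewhere in $(\sigma\Lambda(1),t_+)$ and vanishes at $t_+$. We can therefore choose $t_0$ in this interval with $\rho:=F'(t_0)>0$ and $n\rho\gamma_+\le\theta$. Put $I_k=[t_0-kr,t_0+kr]$, with $r$ so small that $I_4\subset(\sigma\Lambda(1),t_+)$ and $\rho/2\le F'\le2\rho$ on $I_4$. Set $\xi=\theta\rho r$ and $h=\xi\tau/10$.

*Densities.* Let $p_i$ be the density of $w_i$. With $F'=0$ on the negative axis, put

$$q_\psi(t)=\frac1n\sum_i\psi\Big(\frac{\bar u_i-t}s\Big)p_i(t),\qquad g_\psi=q_\psi-\bar\psi F'.$$

The total variation of $g_\psi$ is at most $5/\tau+C$. So for small $\varepsilon_1$, a shift by at most $h$ changes $g_\psi$ by at most $3\xi/4$ in $L^1$.

Suppose that $\int_{I_4\cup-I_4}|g_\psi|>3\xi$ for some $\psi$. Restrict $\operatorname{sign}g_\psi$ to $I_4\cup-I_4$ and average it over shifts in $[-h,h]$. This gives an admissible $f$ with $\int fg_\psi\ge9\xi/4$. By Hoeffding's inequality, the first alternative then holds with the required probability.

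We may thus assume that all three integrals are at most $3\xi$. Let $q(t)=q_{\psi_0}(t)+q_{\psi_0}(-t)$. By Markov's inequality, for $\theta\le1/122$ the set

$$H=\{t\in I_1:q(t)\le4\rho,\ q_{\psi_+}(t)\ge\rho/10,\ q_{\psi_-}(t)\ge\rho/10\}$$

has measure at least $r$.

*Most coordinates near $t_0$ are singletons.* Let $Z_0$ count the indices $i$ such that $|w_i|\in I_3$ and another $|w_k|$ lies within $3\gamma_+$. By independence,

$$\mathbb EZ_0\le n\int_{I_3}q(t)\min\Big\{1,\,n\int_{t-3\gamma_+}^{t+3\gamma_+}q\Big\}dt\le3\xi n+12\theta n(16\rho r+3\xi).$$

Moving one coordinate changes $Z_0$ by at most five. By McDiarmid's inequality, $Z_0\le C_0\theta\rho rn$ except with probability $e^{-cn}$, where $C_0$ is absolute.

Take $\tilde w$ as in the statement. The empirical distribution function of $|\tilde w|$ is within $\omega'=\omega+C\varepsilon_1^{2/3}$ of $F$. By Lemma 1(d), a cluster spanning a length $l$ satisfies $l/\gamma_+\le n(l\max F'+2\omega')$. Assumption A then forces $l\le C\omega'<r/2$ for small $\varepsilon_1$.

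Coordinates within $o(1)$ of $I_1$ exceed $\sigma\lambda_1$, so they belong to clusters, and these clusters lie in $I_2$. In a cluster of size $N\ge2$, at least $(N-1)/2\ge N/4$ consecutive gaps are at most $2\gamma_+$. Hence at most $4Z_0$ of these coordinates fail to be singletons.

*Close pairs.* Let $\mathcal P$ consist of the ordered pairs $(i,k)$ with $\bar u_i-\bar u_k\ge s/2$. Let $\mathcal P_1$ consist of those with $\bar v_i-\bar v_k\ge s/4$, and let $\mathcal P_2=\mathcal P\setminus\mathcal P_1$. On $H$,

$$n^{-2}\sum_{\mathcal P}p_ip_k\ge q_{\psi_+}q_{\psi_-}\ge\rho^2/100.$$

Call $\mathcal P'\subseteq\mathcal P$ *heavy* if $n^{-2}\sum_{\mathcal P'}p_ip_k\ge\rho^2/200$ on a subset of $H$ of measure at least $r/2$. Then $\mathcal P$ is heavy, and so is one of $\mathcal P_1,\mathcal P_2$.

Partition the line into cells of length $\ell\in\{\gamma_-/2,\ 1/(n\rho)\}$. On a cell, each $p_i$ varies by at most $\ell/\tau^2=o(1)$. For heavy $\mathcal P'$, at least $r/(2\ell)$ cells meet the corresponding subset of $H$. Each has expected population at most five, and each coordinate falls in it with probability $o(1)$. So with probability at least $e^{-10}(n\rho\ell)^2/400$, it contains exactly two coordinates and they form a pair in $\mathcal P'$. By McDiarmid's inequality, except with probability $e^{-cn}$, at least

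$$c_0(n\rho\ell)\,\rho rn\tag{16}$$

cells within $o(1)$ of $I_1$ contain a pair in $\mathcal P'$. Here $c_0$ is absolute. We fix $\theta\le c_0/(8C_0)$.

*Conclusion.* For $\ell=\gamma_-/2$, Lemma 1(b) applies at $\tilde w$ to every pair counted in (16). For $\ell=1/(n\rho)$, at least half of the counted cells contain a pair of singletons. Taking $\mathcal P'=\mathcal P$ in both cases gives the two rank bounds.

If $\mathcal P_1$ is heavy, the short cells give $cn$ disjoint pairs with $\Pi(\bar u)_i=\Pi(\bar u)_k$ and $\bar v_i-\bar v_k\ge s/4$. If $\mathcal P_2$ is heavy, the long cells and Lemma 1(c) give $cn$ disjoint pairs with

$$\Pi(\bar u)_i-\Pi(\bar u)_k-(\bar v_i-\bar v_k)\ge s/4-O(1/n)\ge s/8.$$

In both cases $\|\Pi(\bar u)-\bar v\|_n\ge c_1s$. ∎

**Proof of Lemma 9.** Let $\hat T$ be $T$ evaluated at the Frobenius projection of $A$ onto $\{\|A\|\le2\}$, and put $\bar T=\mathbb E\hat T$. Sign changes of the columns commute with $D$ and with this projection, so $\bar T$ is diagonal. Since $0\preceq\hat T\preceq\sigma A^\top A$, its entries lie in $[0,\sigma\delta]$.

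For unit vectors $u,v$, the function $\langle u,\hat Tv\rangle$ is $C$-Lipschitz in $A$. By Gaussian concentration, it deviates from its mean by $t$ with probability at most $2e^{-cnt^2}$. There are $\exp(O(\nu n\log(1/\nu)))$ sets $X$, and each space $\mathcal S+\mathbb R^X$ has dimension $O(\nu n)$. Take a union bound over $\frac14$-nets of their unit spheres and over dyadic $\nu$. Finally, $\hat T=T$ with high probability. ∎

**Proof of Lemma 10.** The sorted vector $w^{*\downarrow}-\sigma\lambda$ is uniformly within $C\omega$ of the nonincreasing rearrangement of $(s_i)$. Isotonic regression and the positive part are nonexpansive in $\ell_\infty$, so $x_i^*=(s_i)_++O(\omega)$. Note that $\omega\le\varepsilon^{4/3}$ for large $n$.

Put $t_-=\sigma\Lambda(0)/2$ and assume $h<t_-$. Define $\varphi_w=\sigma\Lambda\circ F_w$, $t_i=|w_i|$ and

$$U_u(t)=\frac1{nh}\sum_kK'\Big(\frac{t-t_k}h\Big)\varsigma_ku_k.$$

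Then $|U_u|\le C\|u\|_n/h$ and $|U_u'|\le C\|u\|_n/h^2$, and (4) reads

$$(Ju)_i=\chi_i\big[(1-\varphi_w'(t_i))u_i+\varsigma_i\sigma\Lambda'(F_w(t_i))U_u(t_i)\big].$$

If $\chi_i=1$, then $t_i>t_-$. For $t\ge t_-$, the identity $F_{w^*}(t)=\int K'(a)F_n(t-ha)\,da$ and the moment conditions give

$$F_{w^*}-F=O(h^8+\omega),\qquad F_{w^*}'-F'=O(h^8+\omega/h).$$

For such $t$, the value $F_w(t)$ is a $C^3$ function of $w$. Taylor's formula gives, uniformly in $t\ge t_-$,

$$F_w-F=O(\varepsilon^{5/6}),\qquad F_w'-F'=O(\varepsilon^{2/3}),\qquad F_w+U_d-F=O(\varepsilon^{4/3}).\tag{17}$$

(a) If $\chi_i=0$, then $r_i=-(s_i)_++O(\omega)$. If $\chi_i=1$, then (17) and $U_d^2=O(\varepsilon^{5/3})$ give

$$r_i=w_i^*-(s_i)_+-\varsigma_i\varphi(t_i)+\varphi'(t_i)d_i+O(\varepsilon^{4/3}+\varepsilon^{2/3}|d_i|).$$

Here $\varsigma_i\varphi(t_i)-\varphi'(t_i)d_i=\varphi(w_i^*)+O(\min\{d_i^2,1\})$. Indeed, the left side is bounded, because $\varphi'(t_i)\ne0$ forces $|d_i|\le2t_+$. Taylor's formula applies if $\varsigma_i=1$, and $|d_i|\ge t_-$ otherwise. In all cases,

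$$|r_i|\le|s_i|\,1\big\{\chi_i\ne1\{s_i>0\}\big\}+C\min\{d_i^2,1\}+C(\varepsilon^{4/3}+\varepsilon^{2/3}|d_i|).$$

The function $t-\varphi(t)$ is $1$-Lipschitz and is negative below $t_-$. By (17), $\chi_i\ne1\{s_i>0\}$ therefore implies $|s_i|\le|d_i|+C\varepsilon^{5/6}$. So either $|s_i|\le2|d_i|$ or $|s_i|\le2C\varepsilon^{5/6}$. The second case concerns $O(\sqrt\varepsilon n)$ coordinates and contributes $O(\varepsilon^{13/12})$ to $\|\eta\|_n$. This proves (a).

(b) The pointwise bound follows from the formula for $Ju$. The empirical distribution function of the $t_i$ is within $C\varepsilon^{2/3}$ of $F$. Every interval of length $2h$ thus contains $O(nh)$ of them, and Schur's test gives $\|J\|\le C$.

Off $X$ we have $\chi_i=1\{s_i>0\}$, and $\varsigma_i=1$ whenever $\chi_i=1$. Hence, for $i\notin X$,

$$((J-D)u)_i=1\{s_i>0\}f(w_i)+O(\sqrt\varepsilon|u_i|),\qquad f:=\sigma\Lambda'(F_w)U_u.$$

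The function $f$ has Lipschitz constant $O(\|u\|_n/h^2)$ on $[t_-,\infty)$. Replace $w_i$ by the left endpoint of the grid cell containing $w_i^*$. This gives a vector $z\in\mathcal S$, at a cost of $O((\varepsilon+n^{-1/2})\|u\|_n/h^2)=O(\varepsilon^{2/3}\|u\|_n)$ off $X$. Take $u''=((J-D)u-z)_{X^c}$ and $u'=(J-D)u-u''$. ∎
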